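\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\conv}{conv}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Td}{\mathcal{T}_{dominant}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}

\title{A short proof that strategic neutrality is irrelevant\\ in within-household encouragement designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When household members choose treatment strategically, it is natural to expect that assuming the strategy away would tighten bounds on treatment effects. Acerenza, Martinez-Iriarte, S\'anchez-Becerra and Spini show that, for fixed-allocation effects and under a closure condition, it does not. We prove their theorem in full generality by one chain of set inclusions: the linear programs with and without the assumption have the same set of columns. The proof constructs no distribution over latent types. The same viewpoint shows that the closure condition is necessary for the conclusion to hold for all data and all such effects. It also gives short proofs of their results on linear restrictions, symmetry, and stochastic equilibrium selection.
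\end{abstract}

\section{Introduction}

Many field experiments make separate treatment offers to people who live together. In the banking study of \citet{dupas}, for example, each spouse could be given a voucher to open an account. One spouse's account may change the other's outcome, and may also change whether the other wants an account. Analyses of such experiments often allow the first channel and exclude the second.

\citet{amss}, henceforth AMSS, ask what this exclusion contributes to identification. They model take-up as a Nash equilibrium, and call the exclusion ``strong strategic neutrality'' (SSN). Their main result (their Theorem 2) is that SSN leaves the identified set unchanged for ``fixed-allocation'' estimands, such as average direct and indirect effects. The one requirement is a closure condition: whenever a household type is admissible, so is a non-strategic counterpart that makes the same choices.

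We give a simpler proof. Each type contributes one column to the linear program for the bounds, and the identified set is a slice of the convex hull of these columns. Best responses appear nowhere in a column. A type and its counterpart therefore have the same column, so imposing SSN only deletes duplicates.

Working with columns has two further benefits. First, it yields a converse: if closure fails, then SSN changes the identified set for some observed distribution and some fixed-allocation estimand. Second, it shortens three more proofs. AMSS build and verify a new distribution over types for each of their Corollary 1, Theorem 4 and Theorem 5. Each of these results reduces to a statement about a single column. For symmetry, one formula also replaces their definition by cases.

\textbf{Related Literature.} The closest work is AMSS, whose proof is the only earlier one we know. The model, the theorem, the neutral counterpart, and the fact that the counterpart preserves observables and estimand are all theirs. In describing their implementation (their Appendix G.3), they also note that types with identical columns can be merged. Our proof takes that principle as its starting point. The original proof is already elementary, and what we remove is its construction and verification of a second distribution.

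The tools we use are standard. Linear programs over response types go back to \citet{bp}. \citet{dawid} and \citet{ramsahai} derive instrumental-variable bounds from the convex hull of finitely many vectors listing observable probabilities and causal quantities, and \citet{song} characterize this polytope for categorical variables. \citet{si} and \citet{ra} shrink causal linear programs by grouping response types that the constraints do not distinguish. A different irrelevance result, for monotonicity restrictions on potential treatments, is due to \citet{bai}. Those restrictions remove columns that have no duplicate, so our argument does not apply to them.

Section \ref{sec:frame} recalls the model and Section \ref{sec:ident} writes the identified set in terms of columns. Section \ref{sec:ssn} states the theorem and its converse, Section \ref{sec:illus} illustrates them, and Section \ref{sec:concl} concludes. Appendix \ref{app:main} contains the two proofs, and Appendix \ref{app:restr} treats the other restrictions. No result of AMSS is used in any proof.

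\section{Econometric Framework}\label{sec:frame}

Consider a couple in which the wife opens an account exactly when she receives a voucher, and the husband copies whatever she does. Now consider a second couple, identical except that the husband opens an account exactly when his wife receives a voucher. Only the first husband is strategic, but no assignment of vouchers can tell the two couples apart. The model of AMSS, which we now recall, contains both.

\subsection{Latent Types ($\T$)}

A household $g$ has $N$ members. The researcher observes their outcomes, take-up decisions and offers, $(\vec Y_g,\vec D_g,\vec Z_g)\in\mathcal Y^N\times\mathcal D^N\times\mathcal Z^N$, where $\mathcal Y$, $\mathcal D$ and $\mathcal Z$ are finite. The household has a latent type $T_g=(\vec S_g,E_g)$. A realization $t=(\vec s,e)$ specifies three things:
\begin{itemize}
\item \emph{potential outcomes} $\vec Y(\vec d;\vec s)\in\mathcal Y^N$ for each allocation $\vec d\in\mathcal D^N$;
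\item \emph{best responses} $D_i(\vec z,\vec d_{-i};\vec s)\in\mathcal D$, giving the choice of member $i$ when the offers are $\vec z$ and the others choose $\vec d_{-i}$;
\item a \emph{selection rule} $e$, where $e(\vec z,\cdot)$ is the probability distribution on $\mathcal D^N$ of the household's take-up under offers $\vec z$.
\end{itemize}
Our assumptions are numbered as in AMSS.

\begin{assumption}[Exclusion]\label{as:excl}
Offers affect outcomes only through take-up: $\vec Y_g=\vec Y(\vec D_g;\vec S_g)$.
\end{assumption}

\begin{assumption}[Independence]\label{as:ind}
The offers $\vec Z_g$ are independent of the type $T_g$.
\end{assumption}

\begin{assumption}[Nash Play]\label{as:nash}
If $e(\vec z,\vec d)>0$, then $D_i(\vec z,\vec d_{-i};\vec s)=d_i$ for every $i$.
\end{assumption}

\begin{assumption}[Deterministic Selection]\label{as:det}
Each $e(\vec z,\cdot)$ is a point mass, at a profile denoted $\vec D^e(\vec z)$.
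\end{assumption}

Let $\T$ be the finite set of all types satisfying Assumptions \ref{as:nash} and \ref{as:det}. For $\cU\subseteq\T$, let $\Delta(\cU)$ be the set of distributions supported on $\cU$.

\subsection{Parameters of Interest ($\theta$)}

An estimand is a mean $\mathbb E[\theta(T_g)]$, where $\theta:\T\to\mathbb R$ is known. It is a \emph{fixed-allocation} estimand if $\theta(t)$ is a function of the potential outcomes $\vec Y(\cdot;\vec s)$ alone. With two members, $\theta(t)=Y_1((1,0);\vec s)-Y_1((0,0);\vec s)$ gives an average direct effect, and $\theta(t)=Y_1((0,1);\vec s)-Y_1((0,0);\vec s)$ gives an average indirect effect.

\section{Set Identification}\label{sec:ident}

Let $p$ be the vector of probabilities $\mathbb P(\vec Y_g=\vec y,\vec D_g=\vec d\mid\vec Z_g=\vec z)$, indexed by all $(\vec y,\vec d,\vec z)$.\footnote{If some offer vectors are never assigned, drop their coordinates. Only the converse, Theorem \ref{thm:conv}, needs every offer vector to be present.} If $T_g$ has distribution $\mu$, Assumptions \ref{as:excl} and \ref{as:ind} give $p=\sum_t\mu(t)A(t)$, where $A(t)$ has entries
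\begin{equation}\label{eq:A}
A(t)_{\vec y,\vec d,\vec z}=e(\vec z,\vec d)\,\mathbf 1\{\vec Y(\vec d;\vec s)=\vec y\}.
\end{equation}
Under Assumption \ref{as:det}, this is the indicator that type $t$ produces $(\vec y,\vec d)$ when offered $\vec z$. We call
\[
v(t):=\big(A(t),\theta(t)\big)
\]
the \emph{column} of $t$. The identified set under a model $\M\subseteq\Delta(\T)$ is, by definition,
\[
\Theta(\M,p):=\Big\{x\in\mathbb R:\ (p,x)=\sum_t\mu(t)v(t)\text{ for some }\mu\in\M\Big\}.
\]
As $\mu$ ranges over $\Delta(\cU)$, these averages form the convex hull of the set $v(\cU)=\{v(t):t\in\cU\}$. Indeed, they form a convex set, which contains $v(\cU)$ and lies in every convex set containing $v(\cU)$. The definition therefore reads
\begin{equation}\label{eq:hull}
\Theta(\Delta(\cU),p)=\{x\in\mathbb R:\ (p,x)\in\conv v(\cU)\}.
\end{equation}

\section{Why is Strong Strategic Neutrality irrelevant?}\label{sec:ssn}

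We first define the restriction, and the counterpart that turns the first couple of Section \ref{sec:frame} into the second.

\begin{definition}[Strong Strategic Neutrality]
A type is dominant if $D_i(\vec z,\vec d_{-i};\vec s)$ is constant in $\vec d_{-i}$ for all $i$ and $\vec z$. Let $\Td$ be the set of dominant types in $\T$. Imposing SSN on a model $\M$ gives $\M_{dominant}:=\M\cap\Delta(\Td)$.
\end{definition}

\begin{definition}[Neutral Counterpart]
The neutral counterpart $\varphi(t)$ of $t=(\vec s,e)\in\T$ has the potential outcomes and the selection rule of $t$. Its member $i$ responds to offers $\vec z$ with $D^e_i(\vec z)$, whatever the others do.
\end{definition}

\begin{assumption}[Closure]\label{as:clos}
The set $\T^*\subseteq\T$ of admissible types satisfies $\varphi(\T^*)\subseteq\T^*$.
\end{assumption}

The unrestricted set $\T^*=\T$ is closed, because under $\varphi(t)$ each member's best response is their own coordinate of the selected profile, as Assumption \ref{as:nash} requires.

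\begin{theorem}[Irrelevance of SSN; Theorem 2 of AMSS]\label{thm:main}
Maintain Assumptions \ref{as:excl}--\ref{as:det}, let $\T^*\subseteq\T$ satisfy Assumption \ref{as:clos}, and put $\M=\Delta(\T^*)$. For every fixed-allocation estimand and every $p$,
\[
\Theta(\M,p)=\Theta(\M_{dominant},p).
\]
\end{theorem}

To compare the two proofs, recall that AMSS start from a distribution $\mu$ that fits the data. They (i) define its pushforward under $\varphi$ and check that this is a distribution, (ii) find the equilibria of $\varphi(t)$ to check that it is a valid type, (iii) regroup a double sum over the preimages of $\varphi$ to recover $p$, and (iv) regroup again to recover the estimand. Steps (i), (iii) and (iv) keep track of the weights on repeated columns. They disappear here because the set $v(\cU)$ in \eqref{eq:hull} does not record repetitions. Step (ii) is not needed for the theorem, because closure already places $\varphi(t)$ in $\T$.

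Closure might seem to be only a convenient sufficient condition. The next result shows that it cannot be weakened.

\begin{theorem}[Necessity of Closure]\label{thm:conv}
Maintain Assumptions \ref{as:excl}--\ref{as:det}, let $\T^*\subseteq\T$, and put $\M=\Delta(\T^*)$. If $\Theta(\M,p)=\Theta(\M_{dominant},p)$ for every fixed-allocation estimand and every $p$, then $\T^*$ satisfies Assumption \ref{as:clos}.
\end{theorem}

Thus, without closure, SSN shrinks some identified set, possibly to the empty set. For a particular data set and a particular estimand it may still make no difference.

\textbf{Extensions:} Appendix \ref{app:lin} adds linear restrictions on $\mu$, and covers restrictions weaker than SSN such as supermodularity. Appendix \ref{app:sym} treats symmetric best responses. Appendix \ref{app:stoch} allows households to randomize among equilibria.

\section{Illustration}\label{sec:illus}

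Take two spouses and binary variables, as in the application of AMSS. There are $2^8$ potential-outcome schedules and $2^8$ selection rules. The best responses have $16$ binary entries. Assumption \ref{as:nash} fixes the eight that answer the partner's selected action and leaves the other eight free. Hence $\T$ has $2^{24}=16{,}777{,}216$ types, which fall into $2^{16}=65{,}536$ blocks of $256$ according to their outcomes and selection rule. For a fixed-allocation estimand, all types in a block have the same column, and SSN keeps exactly one of them. The two couples of Section \ref{sec:frame} belong to the same block.

Now let $\T^*$ contain only types whose best responses ignore the partner's offer. The first couple is admissible, since the husband reacts to his wife's account. Its counterpart, the second couple, is not, since he reacts to her voucher. Closure fails, so by Theorem \ref{thm:conv} adding SSN to this model changes some identified set.

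\section{Conclusion}\label{sec:concl}

Under closure, SSN is irrelevant for fixed-allocation estimands because it removes only repeated columns. The argument also shows where irrelevance can stop. For the offer-mediated estimands of AMSS, best responses enter $\theta(t)$, and a type and its counterpart need no longer share a column.

\appendix
\begin{center}\Large\bfseries Appendix\end{center}

\section{Proofs of Main Results}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Neither \eqref{eq:A} nor $\theta(t)$ involves best responses, and $\varphi$ changes nothing else, so $v(\varphi(t))=v(t)$. For $t\in\T^*$, the type $\varphi(t)$ is dominant by definition and lies in $\T^*$ by closure. Therefore
\begin{equation}\label{eq:chain}
v(\T^*)=v(\varphi(\T^*))\subseteq v(\T^*\cap\Td)\subseteq v(\T^*).
\end{equation}
The models $\M=\Delta(\T^*)$ and $\M_{dominant}=\Delta(\T^*\cap\Td)$ thus have the same set of columns, and by \eqref{eq:hull} the same identified set.
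\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Fix $t=(\vec s,e)\in\T^*$. Take $p=A(t)$, and let $\theta(t')$ be the indicator that $t'$ has the same potential outcomes as $t$. Then $v(t)=(p,1)$, so $1\in\Theta(\M,p)=\Theta(\M_{dominant},p)$. Hence $v(t)$ is an average of columns of types in $\T^*\cap\Td$. All columns, including $v(t)$, have entries in $\{0,1\}$. Any type $t'=(\vec s\,',e')$ with positive weight in the average must therefore satisfy $v(t')=v(t)$.

Since $\theta(t')=1$, the two types have the same potential outcomes. Summing \eqref{eq:A} over $\vec y$ gives $e'=e$. By dominance and then Assumption \ref{as:nash},
\[
D_i(\vec z,\vec d_{-i};\vec s\,')=D_i(\vec z,\vec D^e_{-i}(\vec z);\vec s\,')=D^e_i(\vec z)
\]
for all $i$, $\vec z$ and $\vec d_{-i}$. So $\varphi(t)=t'\in\T^*$.
\end{proof}

\section{Other Restrictions}\label{app:restr}

\subsection{Irrelevance under Linear Restrictions}\label{app:lin}

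Let $R(t)\in\mathbb R^J$ depend only on the potential outcomes and the selection rule of $t$, and fix $r\in\mathbb R^J$. For $\cU\subseteq\T$, put
\[
\M_R(\cU):=\Big\{\mu\in\Delta(\cU):\ \sum_t\mu(t)R(t)\le r\Big\}.
\]
AMSS call such restrictions equilibrium-invariant. In this subsection and the next, we lengthen the column to $v(t)=(A(t),\theta(t),R(t))$. Equation \eqref{eq:hull} becomes
\begin{equation}\label{eq:hullR}
\Theta(\M_R(\cU),p)=\{x\in\mathbb R:\ (p,x,w)\in\conv v(\cU)\text{ for some }w\le r\}.
\end{equation}

\begin{corollary}\label{cor:lin}
Under the conditions of Theorem \ref{thm:main}, let $\T^*\cap\Td\subseteq\cU\subseteq\T^*$. Then $\Theta(\M_R(\cU),p)=\Theta(\M_R(\T^*),p)$ for every fixed-allocation estimand and every $p$.
\end{corollary}

\begin{proof}
The longer column is still free of best responses, so \eqref{eq:chain} holds and forces $v(\cU)=v(\T^*)$. Apply \eqref{eq:hullR}.
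\end{proof}

The case $\cU=\T^*\cap\Td$ is Corollary 1 of AMSS. We may also take $\cU$ to be the types in $\T^*$ whose best responses are weakly increasing in $\vec d_{-i}$, or weakly decreasing, or unaffected by later movers in a given order of play. Dominant types have all three properties.

\subsection{Irrelevance of Individual Symmetry}\label{app:sym}

A type is \emph{individually symmetric} if, for each $\vec z$ and each pair $i,j$, the functions $D_i(\vec z,\cdot\,;\vec s)$ and $D_j(\vec z,\cdot\,;\vec s)$ agree up to a permutation of their $N-1$ arguments. Let $\T_{sym}$ be the set of such types in $\T$.

\begin{theorem}[Theorem 5 of AMSS]
Maintain Assumptions \ref{as:excl}--\ref{as:det}. For every fixed-allocation estimand and every $p$, $\Theta(\M_R(\T_{sym}),p)=\Theta(\M_R(\T),p)$. Moreover, any $p$ generated by a distribution on $\T$ is generated by one on $\T_{sym}$.
\end{theorem}

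The proof uses the check-sum device familiar from parity codes and hat-guessing puzzles: a known total determines each entry from the others.

\begin{proof}
Identify $\mathcal D$ with the integers modulo $m=|\mathcal D|$. Given $t=(\vec s,e)\in\T$, keep its potential outcomes and selection rule, and give every member the best response
\[
(\vec z,d'_1,\dots,d'_{N-1})\ \longmapsto\ \sum_{j=1}^{N}D^e_j(\vec z)-\sum_{k=1}^{N-1}d'_k\pmod m.
\]
Member $i$ then answers $\vec D^e_{-i}(\vec z)$ with $D^e_i(\vec z)$, so Assumption \ref{as:nash} holds. The new type lies in $\T_{sym}$ and has column $v(t)$. Hence $v(\T_{sym})=v(\T)$, and \eqref{eq:hullR} gives the first claim. The second is the case in which $\theta$, $R$ and $r$ are zero.
\end{proof}

These best responses depend on the others' actions only through their sum. The conclusion therefore persists if we also require invariance to the order of those actions, which AMSS call take-up anonymity.

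\subsection{Irrelevance of Deterministic Selection}\label{app:stoch}

We now drop Assumption \ref{as:det}, keeping $\mathcal Y$, $\mathcal D$ and $\mathcal Z$ finite, and return to $v(t)=(A(t),\theta(t))$. Formula \eqref{eq:A} is unchanged, and the sum defining $\Theta$ becomes an integral. Let $\T^*$ be a set of types satisfying Assumption \ref{as:nash}, and let $\T^*_{det}$ consist of those that also satisfy Assumption \ref{as:det}. The set $\T^*$ is \emph{closed over deterministic rules} if, whenever $(\vec s,e)\in\T^*$ and $e(\vec z,\vec d)>0$, replacing $e(\vec z,\cdot)$ with the point mass at $\vec d$ gives a type in $\T^*$.

\begin{theorem}[Theorem 4 of AMSS]
Maintain Assumptions \ref{as:excl}--\ref{as:nash}. Let $\T^*$ be closed over deterministic rules, and let $\theta(\vec s,e)$ depend only on $\vec s$. Then $\Theta(\Delta(\T^*),p)=\Theta(\Delta(\T^*_{det}),p)$ for every $p$.
\end{theorem}

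The proof makes all random choices in advance, as in the passage from behavior strategies to mixed strategies in \citet{kuhn}.

\begin{proof}
Let $K=\conv v(\T^*_{det})$, which is closed because $\T^*_{det}$ is finite. Fix $(\vec s,e)\in\T^*$. Draw one profile from $e(\vec z,\cdot)$ independently for each $\vec z$, and let $\tilde e$ be the deterministic rule that selects these profiles. Applying closure once for each $\vec z$ shows that $(\vec s,\tilde e)\in\T^*_{det}$ with probability one. Since $\mathbb E[\tilde e]=e$ and $v$ is affine in the selection rule,
\[
v(\vec s,e)=\mathbb E[v(\vec s,\tilde e)]\in K.
\]
As $K$ is closed and convex, $\int v\,d\mu\in K$ for every $\mu\in\Delta(\T^*)$. By \eqref{eq:hull}, $\Theta(\Delta(\T^*),p)\subseteq\Theta(\Delta(\T^*_{det}),p)$. The reverse inclusion holds because $\T^*_{det}\subseteq\T^*$.
\end{proof}

\end{document}
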